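\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{Predicting quantum channels over correlated distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of predicting $\Tr(\cO\cE[\rho])$ for an arbitrary unknown $n$-qubit channel $\cE$, on average over a distribution of inputs $\rho$. Chen, de Dios Pont, Hsieh, Huang, Lange, and Li solved it in time $n^{O(\log(1/\eps))}$ when the input qubits are independent and non-classical. They also showed that correlations between the qubits can make it exponentially hard.

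We show that independence can be replaced by a covariance bound that survives conditioning, with the same form of running time. The bound is also necessary: for families of distributions closed under conditioning and products, and subject to a non-degeneracy assumption, it holds exactly when polynomially many queries suffice. For inputs drawn from the Ising model on $\mathbb{Z}^k$, arbitrary channels are predictable in polynomial time precisely above the critical temperature. The quantum ingredient is an inequality showing that non-classicality acts like random erasure of the input, with no assumption on the range of the correlations.
\end{abstract}

\section{Introduction}

How much independence must the inputs have before arbitrary quantum dynamics become predictable? Let $\cE$ be an unknown $n$-qubit channel and $\cO$ an observable of norm at most $1$. We would like to learn the function $\rho\mapsto\Tr(\cO\cE[\rho])$ to mean squared error $\eps$ over a distribution $\cD$. If $\cD$ is uniform over the computational basis, this includes learning an arbitrary Boolean function, so some assumption on $\cD$ is needed.

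Huang, Chen, and Preskill~\cite{HCP23} showed that time $n^{O(\log(1/\eps))}$ suffices when $\cD$ is invariant under single-qubit Clifford gates. Chen, de Dios Pont, Hsieh, Huang, Lange, and Li~\cite{CDH24} traded this symmetry for independence. They allow any product distribution over pure states in which the Bloch vector $\alpha_j$ of each qubit satisfies $\|\E[\alpha_j\alpha_j^\top]\|\le1-\eta$. They also observed that independence cannot simply be dropped, since the words of an error-correcting code stay distinguishable under noise. They left open what happens between these extremes.

Both positive results rest on exact orthogonality relations, which weak correlations already destroy. Nor can the results be transferred by a change of measure: a long spin chain with any fixed nonzero coupling is nearly singular with respect to every product distribution. This raises the following question.

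\begin{center}
\emph{Which correlations between the input qubits still allow arbitrary channels to be predicted?}
\end{center}

Our answer uses two conditions on a distribution over product states $\rho=\rho_1\otimes\cdots\otimes\rho_n$, pure or mixed. Write $\alpha=(\alpha_1,\dots,\alpha_n)\in\R^{3n}$ for the Bloch vectors and $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices. The \emph{quantum covariance} of qubit $j$ is the complex positive semidefinite $3\times3$ matrix
\[
\Gamma(\rho_j)_{ab}=\Tr(\rho_j\sigma_a\sigma_b)-\alpha_{j,a}\alpha_{j,b}.
\]
Its real part is $I-\alpha_j\alpha_j^\top$.

\begin{definition}\label{def:nonclassical}
$\cD$ is \emph{$\eta$-non-classical} if it is a mixture of distributions, each of which satisfies one of the following.
\begin{itemize}
\item[(Q1)] For every $j$, almost surely $\E[\Gamma(\rho_j)\mid(\rho_i)_{i\ne j}]\succeq\eta I$.
\item[(Q2)] The qubits are pure and independent, and $\|\E[\alpha_j\alpha_j^\top]\|\le1-\eta$ for every $j$.
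\end{itemize}
\end{definition}

Condition (Q2) is the hypothesis of~\cite{CDH24}. Condition (Q1) holds with constant $\eta$ if each qubit, given all the others, takes three well-separated pure values with constant probability each. It also holds for every distribution with $|\alpha_j|\le1-\eta$.

Let $\chi(\cD)=\|\Cov(\alpha)\|$ be the operator norm of the $3n\times3n$ covariance matrix of the Bloch vectors.

\begin{definition}\label{def:weak}
$\cD$ is \emph{$\Lambda$-weakly dependent} if it satisfies one of the following.
\begin{itemize}
\item[(C1)] Each qubit takes values in a known set of at most $q$ states, and $\cD$ is $\Lambda$-spectrally independent (Definition~\ref{def:si}).
\item[(C2)] $\chi(\cD')\le\Lambda$ for every distribution $\cD'$ obtained by reweighting $\cD$ with a product $\prod_jw_j(\rho_j)$ of bounded positive functions.
\end{itemize}
\end{definition}

\begin{theorem}[Learning over correlated inputs]\label{thm:main}
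Let $\cD$ be an unknown distribution over $n$-qubit product states that is $\eta$-non-classical and $\Lambda$-weakly dependent. Let $\cE$ be an arbitrary unknown channel, let $\|\cO\|\le1$, and let $\eps,\delta\in(0,1/2)$. There is an algorithm with time and sample complexity $n^{O(\log(1/\eps))}\log^2(1/\delta)$ that, with probability at least $1-\delta$, outputs $\hat f$ satisfying
\[
\E_{\rho\sim\cD}\big[(\hat f(\rho)-\Tr(\cO\cE[\rho]))^2\big]\le\eps.
\]
The constant in the exponent depends only on $\eta$, $\Lambda$, and, under (C1), $q$.
\end{theorem}

Product distributions satisfy (C2) with $\Lambda=1$, so this recovers the main theorem of~\cite{CDH24} for constant $\eta$. New cases include high-temperature spin systems, random colorings, and inputs steered by determinantal processes or random spanning trees (Section~\ref{sec:examples}). The algorithm is least squares regression on single-shot data. Theorem~\ref{thm:entangled} gives a version for entangled inputs prepared with correlated random gates.

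\paragraph{Non-classicality as erasure.}
The proof in~\cite{CDH24} expands an observable in Pauli operators centered at the mean state. With correlations, the terms of that expansion are no longer orthogonal. We center the expansion at the \emph{sampled} state. Each sample is a product state, so orthogonality holds sample by sample, whatever the distribution. Averaging gives the following statement, in which weak dependence plays no part.

\begin{theorem}[Erasure inequality]\label{thm:erasure}
Let $\cD$ satisfy (Q1). Let $S\subseteq[n]$ contain each qubit independently with probability $t=1/(1+\eta)$. For an observable with Pauli expansion $O=\sum_P\hat O(P)P$, put
\[
O^{(S)}=\sum_{P:\,\supp P\subseteq S}t^{-|P|}\,\hat O(P)P.
\]
Then $\E_S\,O^{(S)}=O$, and $\E_{\rho,S}[\Tr(O^{(S)}\rho)^2]\le\E_\rho[\Tr(O^2\rho)]$.
\end{theorem}

Thus an unbiased classical estimator that ignores a constant fraction of the qubits is, on average, as accurate as measuring $O$ on the whole state. This holds even for pure inputs, which contain no noise. It reduces the quantum problem to a classical one about functions that tolerate erasures.

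\paragraph{Necessity of a covariance bound.}
Large covariance forces a large exponent.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a distribution $\cD_0$ over $m$-qubit product states and $\eps>0$ such that $k=\lfloor\chi(\cD_0)\ln\frac1{12\eps}\rfloor\ge1$. For $n$ a large multiple of $km$, predicting arbitrary channels over $\cD_0^{\otimes n/m}$ to error $\eps$ with probability $2/3$ requires $\Omega(n^k)$ queries. This holds even if the learner knows $\cD_0$ and makes adaptive, entangled queries.
\end{theorem}

Together, the two bounds give a characterization. To \emph{pin} a set of qubits is to condition on their states and then delete them.

\begin{corollary}[Characterization]\label{cor:iff}
Let $\Omega$ be a set of three or four pure qubit states with affinely independent Bloch vectors. Let $\mathfrak F$ be a family of distributions over $\Omega^n$, $n\ge1$, closed under pinning and products. Suppose that in every member each qubit, given the others, takes each value with probability at least some fixed $b>0$. The following are equivalent.
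\begin{enumerate}
\item Arbitrary channels can be predicted over $\mathfrak F$ to error $1/40$ with polynomially many queries, given the distribution and unlimited computation.
\item $\sup_{\cD\in\mathfrak F}\chi(\cD)<\infty$.
\item Arbitrary channels can be predicted over an unknown $\cD\in\mathfrak F$ to any error $\eps$, from random examples, in time $n^{O(\log(1/\eps))}$.
\end{enumerate}
\end{corollary}

For ferromagnets, the boundary of efficient prediction is the thermodynamic phase transition.

\begin{corollary}[Sharp threshold]\label{cor:ising}
Fix $k\ge2$, $\beta\ge0$, and two distinct non-orthogonal pure states $\psi_+,\psi_-$. Draw spins $s$ from the zero-field Ising model at inverse temperature $\beta$ on a finite subgraph of $\mathbb Z^k$, and prepare $\bigotimes_j\psi_{s_j}$. If $\beta<\beta_c(k)$, arbitrary channels are predictable on all such graphs in time $n^{O(\log(1/\eps))}$. If $\beta\ge\beta_c(k)$, no polynomial number of queries achieves error $1/40$ on all of them.
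\end{corollary}

We do not know whether Theorem~\ref{thm:main} holds when (Q1) is imposed only on the real part of $\Gamma$. Section~\ref{sec:real} shows that Theorem~\ref{thm:erasure} then fails, and gives a weaker learning guarantee. We also make no attempt to optimize the constant in the exponent, which our proof makes exponential in $\Lambda$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:classical} treats the classical case. Section~\ref{sec:quantum} proves Theorems~\ref{thm:main} and~\ref{thm:erasure}, and Section~\ref{sec:mrf} covers examples and entangled inputs. Section~\ref{sec:lower} proves the lower bound and both corollaries.

\subsection{Related work}

\paragraph{Predicting arbitrary channels.}
The closest results are~\cite{HCP23} and~\cite{CDH24}. The analysis in~\cite{HCP23} was extended to qudits in~\cite{KSVZ24}, again under a local symmetry assumption. We use a single-qubit lemma from~\cite{CDH24} to handle (Q2). Our treatment of entangled inputs adapts the $(2/3)^k$ decay estimate of~\cite{HCP23}.

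\paragraph{Classical learning under dependence.}
Spectral independence was introduced in~\cite{ALO20} to analyze Markov chains, and was recast in terms of localization schemes in~\cite{CE22}. Low-degree learning under dependent distributions is developed in~\cite{CGMV26,FYYZ26}. In particular, Chandrasekaran, Gaitonde, Moitra, and Vasilyan~\cite{CGMV26} derive polynomial approximations from the decay, under a noise operator adapted to the distribution, of functions orthogonal to low-degree polynomials.

Section~\ref{sec:classical} belongs to this approach, and we claim no novelty for its classical content. We prove the form we need in full. The argument is a discrete version of Almgren's frequency monotonicity~\cite{Alm79}, and is related to the monotonicity of Rayleigh quotients under Gaussian convolution~\cite{KP23}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bloch vectors and derivatives}

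For a Hermitian operator $O$ on $n$ qubits, let
\[
f(\alpha)=\Tr\Big(O\bigotimes_{j=1}^n\frac{I+\alpha_j\cdot\vec\sigma}2\Big).
\]
This is defined on all of $\R^{3n}$ and is affine in each $\alpha_j$. In the learning problem $O=\cE^\dagger[\cO]$, so $\|O\|\le1$.

For $T\subseteq[n]$, let $\nabla_Tf\in(\R^3)^{\otimes T}$ be the tensor of mixed partial derivatives that differentiate once in each $\alpha_j$, $j\in T$. It does not depend on those $\alpha_j$. We set $\nabla_\emptyset f=f$ and write $|\cdot|$ for the Euclidean norm. Taylor's formula is exact:
\begin{equation}\label{eq:taylor}
f(\alpha+e)=\sum_{T\subseteq[n]}\Big\langle\nabla_Tf(\alpha),\bigotimes_{j\in T}e_j\Big\rangle.
\end{equation}
Norms and inner products of functions are taken in $L^2$ of the input distribution.

\subsection{Spectral independence}

\begin{definition}\label{def:si}
Let $\Lambda\ge1$. A finitely valued random vector $X=(X_1,\dots,X_n)$ is \emph{$\Lambda$-spectrally independent} if, for every $S\subseteq[n]$, every value $x_S$ of positive probability, and all real functions $u_j$,
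\[
\Var\Big(\sum_{j\notin S}u_j(X_j)\,\Big|\,X_S=x_S\Big)\le\Lambda\sum_{j\notin S}\Var\big(u_j(X_j)\mid X_S=x_S\big).
\]
\end{definition}

In the usual terminology, the eigenvalues of all influence matrices are at most $\Lambda-1$. A function of $X$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ coordinates each.

\subsection{Access model and regression}

An example consists of the classical description of a state $\rho\sim\cD$ and the outcome $y\in[-1,1]$ of one measurement of $\cO$ on $\cE[\rho]$. Thus $\E[y\mid\rho]=f(\alpha)$. We count arithmetic operations at unit cost and assume $n\ge2$.

\begin{fact}[{\cite[Theorem 11.3]{GKKW02}}]\label{fact:regression}
Let $V$ be a $K$-dimensional space of functions. Given $N$ independent examples $(x,y)$ with $|y|\le1$ and $\E[y\mid x]=f(x)$, let $\hat f$ be the least squares fit from $V$, clipped to $[-1,1]$. Then, for an absolute constant $c$,
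\[
\E\|\hat f-f\|^2\le\frac{cK(1+\log N)}N+8\inf_{p\in V}\|p-f\|^2.
\]
\end{fact}

\section{Warm-up: the classical case}\label{sec:classical}

In this section $X$ is $\Lambda$-spectrally independent. The random set $S\subseteq[n]$ contains each index with probability $t\in(0,1)$, independently of the other indices and of $X$.

\begin{definition}
A function $f(X)$ is \emph{$t$-erasable} if there are functions $g_S(X_S)$ with $\E_S\,g_S=f$ and $\E_S\|g_S\|^2\le1$.
\end{definition}

For example, let $F:[-1,1]^n\to[-1,1]$ be multilinear and let $|X_j|\le1-\eta$, as in the classical theorem of~\cite{CDH24}. Then $F(X)$ is $(1-\eta)$-erasable: evaluate $F$ at $X_j/(1-\eta)$ for $j\in S$ and at $0$ elsewhere.

\subsection{Existence of a low-degree approximation}

\begin{lemma}\label{lem:approx}
If $f$ is $t$-erasable, then for every $d$ there is a function $p$ of degree at most $d$ with
\[
\|f-p\|^2\le\exp\big(-d(1-t)^\Lambda/\Lambda\big).
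\]
\end{lemma}

This is the dual form of a decay estimate. Write $h_S=\E[h\mid X_S]$.

\begin{lemma}\label{lem:decay}
If $h$ is orthogonal to all functions of degree at most $d$, then
\[
\E_S\|h_S\|^2\le\exp\big(-d(1-t)^\Lambda/\Lambda\big)\,\|h\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}, using Lemma~\ref{lem:decay}]
Let $p$ be the orthogonal projection of $f$ onto the functions of degree at most $d$, and let $h=f-p$. Then
\[
\|h\|^2=\langle h,f\rangle=\E_S\langle h_S,g_S\rangle\le\big(\E_S\|h_S\|^2\big)^{1/2}.
\]
Square both sides and apply Lemma~\ref{lem:decay}.
\end{proof}

\subsection{Decay of high-degree functions}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Assume $h\ne0$. The function $\Phi(t)=\E_S\|h_S\|^2$ is a polynomial in $t$, is positive on $(0,1]$, and has $\Phi(1)=\|h\|^2$. Since $h_S=0$ when $|S|\le d$, it vanishes to order greater than $d$ at zero. Hence
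\[
N(t)=t\Phi'(t)/\Phi(t)
\]
satisfies $N(0^+)\ge d$. We show that $N$ cannot decrease quickly.

We use repeatedly that $\langle h_A,h_B\rangle=\|h_A\|^2$ for $A\subseteq B$. In sums over ordered pairs $i\ne j$, write $R=S\setminus\{i,j\}$, and abbreviate $R\cup\{i\}$ to $Ri$. Differentiating the product measure on $S$ gives
\begin{align*}
\Phi'&=\sum_j\E_S\|h_{S\cup j}-h_{S\setminus j}\|^2,\\
\Phi''&=\sum_{i\ne j}\E_S\big[\|h_{Rij}\|^2-\|h_{Ri}\|^2-\|h_{Rj}\|^2+\|h_R\|^2\big].
\end{align*}
Put $L_S=\sum_{j\in S}(h_S-h_{S\setminus j})$. Then $\E_S\langle h_S,L_S\rangle=t\Phi'$, and
\begin{align*}
\E_S\|L_S\|^2&=t\Phi'+t^2\sum_{i\ne j}\E_S\langle h_{Rij}-h_{Ri},\,h_{Rij}-h_{Rj}\rangle\\
&=t\Phi'+t^2\Phi''+t^2\sum_{i\ne j}\E_S\langle h_{Ri}-h_R,\,h_{Rj}-h_R\rangle.
\end{align*}
For $j\notin S$ let $u_j=h_{S\cup j}-h_S$. Given $X_S$, this is a mean-zero function of $X_j$. By spectral independence, the last sum above is
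\[
\frac1{(1-t)^2}\,\E_S\sum_{\substack{i,j\notin S\\ i\ne j}}\langle u_i,u_j\rangle
\le\frac{\Lambda-1}{(1-t)^2}\,\E_S\sum_{j\notin S}\|u_j\|^2
=\frac{\Lambda-1}{1-t}\,\Phi'.
\]
Cauchy--Schwarz now gives
\[
(t\Phi')^2\le\Phi\cdot\Big(t\Phi'+t^2\Phi''+\frac{(\Lambda-1)t^2}{1-t}\Phi'\Big).
\]
Since $tN'=N+t^2\Phi''/\Phi-N^2$, this says that $N'\ge-\frac{\Lambda-1}{1-t}N$. Therefore $N(t)\ge d(1-t)^{\Lambda-1}$, and
\[
\ln\frac{\Phi(1)}{\Phi(t)}=\int_t^1N(s)\,\frac{ds}s\ge\frac{d(1-t)^\Lambda}\Lambda.\qedhere
\]
\end{proof}

\section{Learning an unknown channel over correlated inputs}\label{sec:quantum}

The classical example rescaled the surviving coordinates and stayed inside the cube. A pure state has no such room. Rescaling takes its Bloch vector outside the ball, where $f$ can be exponentially large. The next lemma shows that $f$ remains bounded there in mean square.

\begin{lemma}[Derivative bound]\label{lem:derivative}
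Let $\cD$ be $\eta$-non-classical and let $\kappa=\eta^3/4$. For every Hermitian $O$,
\begin{equation}\label{eq:derivative}
\E\sum_{T\subseteq[n]}\kappa^{|T|}\,|\nabla_Tf(\alpha)|^2\le\E\Tr(O^2\rho).
\end{equation}
If $\cD$ satisfies (Q1), one may take $\kappa=\eta$.
\end{lemma}

We apply it as follows. Suppose that, given $\rho$, the random vectors $\hat\alpha_1,\dots,\hat\alpha_n$ are independent, with means $\alpha_j$ and covariances at most $\kappa I$. With $e=\hat\alpha-\alpha$, the terms of~\eqref{eq:taylor} are orthogonal given $\rho$. Hence
\begin{equation}\label{eq:estimator}
\E[f(\hat\alpha)\mid\rho]=f(\alpha),\qquad\E[f(\hat\alpha)^2]\le\E\Tr(O^2\rho).
\end{equation}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}, using Lemma~\ref{lem:derivative}]
Each $P$ survives with probability $t^{|P|}$, so $\E_SO^{(S)}=O$. Let $\hat\alpha_j=\alpha_j\mathbf 1_{j\in S}/t$. Then $\Tr(O^{(S)}\rho)=f(\hat\alpha)$. Given $\rho$, the covariance of $\hat\alpha_j$ is $\frac{1-t}t\alpha_j\alpha_j^\top\preceq\eta I$. Apply~\eqref{eq:estimator}.
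\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, using Lemma~\ref{lem:derivative}]
We first find an explicit space $V$ of dimension $n^{O(\log(1/\eps))}$ that contains a function within squared error $\eps/64$ of $f$.

\emph{Under (C1).} Take $t=1/(1+\kappa)$ and $\hat\alpha_j=\alpha_j\mathbf 1_{j\in S}/t$. By~\eqref{eq:estimator}, $f$ is $t$-erasable. Lemma~\ref{lem:approx} gives the approximation with degree
\[
d=\big\lceil\Lambda(1+1/\kappa)^\Lambda\ln(64/\eps)\big\rceil.
\]
Let $V$ be spanned by the indicators of assignments to at most $d$ qubits. Its dimension is at most $(qn+1)^d$.

\emph{Under (C2).} We introduce auxiliary variables, used only in the analysis. Let $M=\lceil8/\kappa\rceil$. Given $\rho$, draw independent signs $Z_{j,a,i}$ with mean $\alpha_{j,a}/2$, for $j\in[n]$, $a\in[3]$, and $i\in[M]$.

Conditioning on some of these signs reweights $\cD$ by a product of bounded positive single-qubit functions. Under any such conditioning, the law of total variance bounds a linear combination of the remaining signs by
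\[
\Var\Big(\sum c_{j,a,i}Z_{j,a,i}\Big)\le|c|^2+\frac\Lambda4\sum_{j,a}\Big(\sum_ic_{j,a,i}\Big)^2\le\Big(1+\frac{\Lambda M}4\Big)|c|^2.
\]
Each remaining sign has variance at least $3/4$. So $Z$ is spectrally independent with constant $(4+\Lambda M)/3$.

Let $S$ contain each triple $(j,a,i)$ with probability $1/2$, and put
\[
\hat\alpha_{j,a}=\frac4M\sum_{i:\,(j,a,i)\in S}Z_{j,a,i}.
\]
Given $\rho$, these are independent, with means $\alpha_{j,a}$ and variances at most $8/M\le\kappa$. By~\eqref{eq:estimator}, the function $F(Z)=\E_Sf(\hat\alpha)$ is $\frac12$-erasable, and $\E[F\mid\rho]=f$.

Lemma~\ref{lem:approx} gives a multilinear polynomial $p(Z)$ of degree $d=O(\log(1/\eps))$ with $\|F-p\|^2\le\eps/64$. By Jensen's inequality, $\E[p\mid\rho]$ approximates $f$ at least as well. It is a polynomial of degree at most $d$ in $\alpha$. Let $V$ be the space of such polynomials, of dimension at most $(3n+1)^d$.

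\emph{The algorithm.} Run clipped least squares over $V$. By Fact~\ref{fact:regression}, $n^{O(\log(1/\eps))}$ examples give expected error at most $\eps/4$, and hence error at most $\eps/2$ with probability at least $1/2$. Repeat $O(\log(1/\delta))$ times. Return the fit with the least loss on $O(\eps^{-2}\log(1/\delta))$ fresh examples. By Hoeffding's inequality, its error is at most $\eps$ with probability at least $1-\delta$.
\end{proof}

\subsection{The derivative bound}

For (Q2) we need one single-qubit estimate.

\begin{fact}[{\cite[Section 4]{CDH24}}]\label{fact:cdh}
Let $\alpha$ be a random unit vector in $\R^3$ with mean $(0,0,\mu)$ and $\|\E[\alpha\alpha^\top]\|\le1-\eta$. Let $G=\mathrm{diag}(\sqrt{1-\mu^2},\sqrt{1-\mu^2},1-\mu^2)$. Then $\Cov(\alpha)\preceq(1-\eta^2/4)\,G$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
Both sides of~\eqref{eq:derivative} are linear in $\cD$. So it suffices to treat the two cases of Definition~\ref{def:nonclassical} separately.

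\emph{Case (Q1).} Fix a product state $\rho$. In the Pauli expansion of $O$, write each $\vec\sigma_j$ as $\alpha_j+(\vec\sigma_j-\alpha_j)$. Operators on different qubits commute, so as in~\eqref{eq:taylor},
\[
O=\sum_T\Big\langle\nabla_Tf(\alpha),\bigotimes_{j\in T}(\vec\sigma_j-\alpha_j)\Big\rangle.
\]
Each $\vec\sigma_j-\alpha_j$ has expectation zero in $\rho_j$. Since $\rho$ is a product state, the cross terms between different sets $T$ vanish in $\Tr(O^2\rho)$. This leaves
\begin{equation}\label{eq:parseval}
\Tr(O^2\rho)=\sum_T\Big\langle\nabla_Tf,\ \bigotimes_{j\in T}\Gamma(\rho_j)\,\nabla_Tf\Big\rangle.
\end{equation}

Now average the term indexed by $T$ over $\cD$. Pick $j\in T$ and condition on all qubits except $j$. This fixes $\nabla_Tf$ and the other factors $\Gamma(\rho_i)$, which are positive semidefinite. By (Q1), replacing $\Gamma(\rho_j)$ with $\eta I$ can only decrease the expectation. Doing this for each $j\in T$ in turn shows that the term has expectation at least $\eta^{|T|}\E|\nabla_Tf|^2$.

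\emph{Case (Q2).} We compare two Hermitian forms on $2\times2$ matrices and take tensor products; the second form is the one used for tensorization in~\cite{CL19}. Fix $j$, and rotate the qubit so that $\bar\rho_j=\E\rho_j$ has Bloch vector $\bar\alpha_j=(0,0,\mu)$. Write a complex matrix as $A=aI+v\cdot(\vec\sigma-\bar\alpha_j)$, and define
\begin{align*}
F_j(A)&=\E|\Tr(A\rho_j)|^2+\kappa|v|^2=|a|^2+v^\dagger\big(\Cov(\alpha_j)+\kappa I\big)v,\\
B_j(A)&=\Tr\big(\bar\rho_j^{1/2}A^\dagger\bar\rho_j^{1/2}A\big)=|a|^2+v^\dagger Gv.
\end{align*}
Since $\mu^2\le1-\eta$, we have $G\succeq\eta I$. Fact~\ref{fact:cdh} then gives $F_j\le B_j$ for $\kappa=\eta^3/4$.

Tensor products preserve the order of positive semidefinite forms. By independence, $\bigotimes_jF_j$ evaluated at $O$ is the left side of~\eqref{eq:derivative}. With $\bar\rho=\E\rho$, the form $\bigotimes_jB_j$ evaluates to $\Tr(\bar\rho^{1/2}O\bar\rho^{1/2}O)$. This is at most $\Tr(O^2\bar\rho)$ by Cauchy--Schwarz.
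\end{proof}

\subsection{The role of the imaginary part}\label{sec:real}

The literal conditional version of the hypothesis of~\cite{CDH24} is the real part of (Q1):
\begin{equation}\label{eq:real}
\big\|\E[\alpha_j\alpha_j^\top\mid(\rho_i)_{i\ne j}]\big\|\le1-\eta.
\end{equation}

\begin{remark}[Condition~\eqref{eq:real} does not imply the erasure inequality]
Let $\psi_\pm$ be distinct and non-orthogonal. Draw $s\in\{\pm1\}^n$ with probability proportional to $e^{-|\Sigma|}$, where $\Sigma=\sum_js_j$, and prepare $\psi=\bigotimes_j\psi_{s_j}$. Then~\eqref{eq:real} holds with constant $\eta$, and $\E\Sigma^4=O(1)$.

Let $A$ be the traceless, non-Hermitian matrix with $A\psi_\pm=\pm\psi_\pm$. Put $a=n^{-1/2}\sum_jA_j$ and $O=a^\dagger a$. We have $a\psi=n^{-1/2}\Sigma\psi$ and $\|a^\dagger\psi\|^2=\Sigma^2/n+O(1)$, so $\E\Tr(O^2\rho)=O(1/n)$. On the other hand, $\langle\nabla_{\{i,j\}}f,\alpha_i\otimes\alpha_j\rangle=2s_is_j/n$. The terms of~\eqref{eq:taylor} with $|T|=2$ alone give $\E\Tr(O^{(S)}\rho)^2\ge(1/t-1)^2$. So the inequality fails for every fixed $t<1$.
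\end{remark}

\begin{remark}[A weaker guarantee]
Suppose that~\eqref{eq:real} holds, that each qubit takes at most $q$ values, and that every pinning of $\cD$ satisfies the Poincar\'e inequality $\Var(u)\le\Lambda\sum_j\E\Var(u\mid(\rho_i)_{i\ne j})$. Applied to sums of single-qubit functions, this inequality gives $\Lambda$-spectral independence.

The terms of~\eqref{eq:parseval} with $|T|=1$ involve only the real part of $\Gamma$, so $\sum_j\E|\nabla_jf|^2\le1/\eta$ when $\|O\|\le1$. The Poincar\'e inequality then gives $\E_S\|f-f_S\|^2\le\Lambda(1-t)/\eta$. The function $\E_Sf_S$ is $t$-erasable. Taking $1-t=\Theta(\eps)$ in Lemma~\ref{lem:approx} gives degree $O(\eps^{-\Lambda}\log(1/\eps))$, and hence polynomial time for each fixed $\eps$.
\end{remark}

\section{Examples and entangled inputs}\label{sec:mrf}

\subsection{Checking the hypotheses}\label{sec:examples}

\paragraph{Mixed states.}
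If $|\alpha_j|=r$, the eigenvalues of $\Gamma(\rho_j)$ are $1\pm r$ and $1-r^2$. So (Q1) holds whenever $r\le1-\eta$.

\paragraph{Three pure states.}
A vector $v$ lies in the kernel of $\Gamma(\psi)$ exactly when $\psi$ is an eigenvector of $v\cdot\vec\sigma$. A traceless $2\times2$ matrix with three pairwise non-parallel eigenvectors is zero. Hence the sum of $\Gamma$ over any three distinct pure states is positive definite.

For instance, take a uniform proper $q$-coloring of a graph of maximum degree $\Delta\ge2$, with $q>2\Delta$, and encode the colors by distinct pure states. At least three colors are always available at each vertex, so (Q1) holds. Spectral independence follows from the Dobrushin condition~\cite{BCC22}.

\paragraph{Negative dependence.}
Let $X\in\{0,1\}^n$ be strongly Rayleigh, for example a determinantal process or a random spanning tree. Given $X$, draw the qubits independently, with $\rho_j\sim D_{X_j}$. If $D_0$ and $D_1$ both satisfy (Q1), or both satisfy (Q2), the result is $\eta$-non-classical.

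A product reweighting applies an external field to $X$, after which its coordinates still have non-positive covariances~\cite{BBL09}. Splitting coefficients by sign gives $\Var(\sum c_jX_j)\le2\sum c_j^2\Var X_j$. The law of total variance then gives (C2) with $\Lambda=3$.

\paragraph{Markov random fields.}
An \emph{$(r,K)$-field} is a distribution on $[q]^n$ proportional to a product of factors with values in $[1,K]$. Each factor involves at most $r$ variables, and each variable occurs in at most $r$ factors.

\begin{lemma}\label{lem:mixture}
Every $(r,K)$-field is a mixture of product distributions in which each variable takes each value with probability at least $b=b(q,r,K)>0$.
\end{lemma}

\begin{proof}
Let $A_j$ average uniformly over variable $j$, and let $\theta=1/(2rK)$. The operator $T_j=(1-\theta)I+\theta A_j$ has a kernel $T(x,z)\in[\theta/q,1]$, and its inverse is $(I-\theta A_j)/(1-\theta)$. For a factor $\phi$, taking the product over its variables,
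\[
\prod_j(I-\theta A_j)\,\phi\ge1-\big((1+\theta)^r-1\big)K>0.
\]
So $\phi(x)=\sum_z\tilde\phi(z)\prod_jT(x_j,z_j)$ with $\tilde\phi>0$. Expand every factor in this way. Each resulting term is a product of single-variable weights in $[(\theta/q)^r,1]$, so we may take $b=(\theta/q)^r/q$.
\end{proof}

Suppose the values are encoded by pure states, two of which are distinct and non-orthogonal, with Bloch vectors $\alpha_+$ and $\alpha_-$. Then every component satisfies (Q2) with $\eta=b(1-|\alpha_+\cdot\alpha_-|)$. Such fields are therefore non-classical at every temperature.

\subsection{Entangled inputs}

\begin{theorem}\label{thm:entangled}
Fix $L,r,K,\Lambda$. Let $\rho_X$ be prepared from an arbitrary fixed state by $L$ layers of single-qubit Clifford gates, with arbitrary fixed channels between the layers. Suppose the list $X$ of the $m\ge2$ Clifford gates is drawn from a $\Lambda$-spectrally independent $(r,K)$-field. Then $f(X)=\Tr(\cO\cE[\rho_X])$ can be learned from examples $(X,y)$, to error $\eps$ with probability $1-\delta$, in time $m^{O(\log(1/\eps))}\log^2(1/\delta)$. The initial state, the channels, and the field may all be unknown.
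\end{theorem}

\begin{proof}
Let $A_j$ average gate $j$ over the $24$ Clifford gates, and put $D_T=\prod_{j\in T}(I-A_j)$. It suffices to prove that, for a constant $\kappa>0$,
\begin{equation}\label{eq:gates}
\E\sum_T\kappa^{|T|}(D_Tf)^2\le1.
\end{equation}
Indeed, let $t=1/(1+\kappa)$ and $\xi_j=\mathbf 1_{j\in S}/t-1$. The function $g_S=\prod_j\big(I+\xi_j(I-A_j)\big)f$ depends only on $X_S$. Its mean over $S$ is $f$, and its second moment is the left side of~\eqref{eq:gates}. So $f$ is $t$-erasable, and we conclude as in Theorem~\ref{thm:main}.

\emph{One uniform layer.} Let a set $R$ of gates in one layer be uniform and independent, and fix all other gates. Then $f=\Tr(MU\tau U^\dagger)$, where $U$ is the product of the gates in $R$, $\tau$ is a state, and $\|M\|\le1$. Expand $M=\sum_PP\otimes M_P$ over Pauli strings on $R$. Then $\sum_PM_P^2\preceq I$.

The entries of the rotation matrix of a uniform Clifford gate have mean zero and are orthogonal, each with second moment $1/3$. So the Efron--Stein component $f^{=B}$, for $B\subseteq R$, satisfies
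\[
\|f^{=B}\|^2=3^{-|B|}\sum_{\supp P=\supp P'=B}\Tr\big((P'\otimes M_P)\tau\big)^2.
\]
Let $H_P$ be the partial trace of $(I\otimes M_P)\tau$ onto $B$. The sum over $P'$ is at most $2^{|B|}\|H_P\|_2^2$, and $\|H_P\|_2^2\le\|(I\otimes M_P)\tau\|_1^2\le\Tr((I\otimes M_P^2)\tau)$. Hence
\[
\sum_B(3/2)^{|B|}\|f^{=B}\|^2\le1.
\]

\emph{Several uniform layers.} Now let $R$ be any set of uniform independent gates, with the rest fixed. Write $B_\ell$ for the part of $B$ in layer $\ell$. Conditioning on the other layers and averaging gives $\sum_B(3/2)^{|B_\ell|}\|f^{=B}\|^2\le1$ for each $\ell$. Let $1+\kappa'=(3/2)^{1/L}$. By the AM--GM inequality over the layers,
\begin{equation}\label{eq:uniform}
\E\sum_{T\subseteq R}\kappa'^{\,|T|}(D_Tf)^2=\sum_B(1+\kappa')^{|B|}\|f^{=B}\|^2\le1.
\end{equation}

\emph{The field.} By Lemma~\ref{lem:mixture}, it is enough to prove~\eqref{eq:gates} for a product distribution with all marginal probabilities at least $b$. Sample it by putting each gate in $R$ with probability $24b$. Draw the gates in $R$ uniformly, and the others from their residual distributions. Any distribution on one gate has density at most $24$ with respect to the uniform one, so
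\[
\E\big[(D_Tf)^2\,\mathbf 1_{T\subseteq R}\big]\ge b^{|T|}\,\E(D_Tf)^2.
\]
Averaging~\eqref{eq:uniform} over $R$ and the other gates gives~\eqref{eq:gates} with $\kappa=b\kappa'$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A direction of large covariance fluctuates far more than the noise incurred in measuring it. It therefore behaves almost like a classical input.

\subsection{Large covariance forces a large exponent}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\chi=\chi(\cD_0)$, and let $v=(v_1,\dots,v_m)$ be a unit vector with $\Var(v\cdot\alpha)=\chi$. On one block of $m$ qubits, measure each $v_j\cdot\vec\sigma$ and add the outcomes. Given $\rho$, the sum has mean $v\cdot\alpha$ and variance at most $1$.

Let $W$ be this sum, shifted and scaled to have mean $0$ and variance $1$. If $W'$ comes from an independent measurement of the same input, then
\[
\lambda:=\E[WW']\ge\frac\chi{\chi+1}\ge e^{-1/\chi},\qquad\text{so}\qquad\lambda^k\ge12\eps.
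\]

\emph{The channels.} Split the blocks into $k$ groups of $M=n/(km)$ each. Collect the values of $W$ in group $i$ into a vector $W^{(i)}\in\R^M$, and put
\[
\phi=\bigotimes_{i=1}^k\frac{W^{(i)}}{\sqrt M}\in\R^D,\qquad D=M^k.
\]
Then $\E[\phi\phi^\top]=I/D$. For $w\in\R^D$, let $\cE_w$ perform these measurements and output only a random sign with mean $\sin\langle w,\phi\rangle$. The observable $\cO$ reads this sign. The target is $f_w(\rho)=\E[\sin\langle w,\phi\rangle\mid\rho]$. Draw $w$ from the standard Gaussian distribution.

\emph{The target is not small.} Let $\phi'$ be a second measurement record for the same input. By the law of large numbers, as $M\to\infty$,
\[
\E_w\|f_w\|^2=\E\Big[e^{-(|\phi|^2+|\phi'|^2)/2}\sinh\langle\phi,\phi'\rangle\Big]\longrightarrow e^{-1}\sinh(\lambda^k)>4\eps.
\]
Since $\|f_w\|\le1$, for large $M$ we have $\|f_w\|^2\ge3\eps$ with probability at least $\eps$.

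Clip the learner's output $\hat f$ to $[-1,1]$. If $\|f_w\|^2\ge3\eps$ and $\|\hat f-f_w\|^2\le\eps$, then $\langle\hat f,f_w\rangle\ge\eps$. So a successful learner achieves $\langle\hat f,f_w\rangle\ge\eps$ with probability at least $2\eps/3$.

\emph{No fixed function correlates with it.} For fixed $\hat f$, the map $w\mapsto\langle\hat f,f_w\rangle$ is odd. It is $D^{-1/2}$-Lipschitz, because $\E|\langle w-w',\phi\rangle|\le|w-w'|/\sqrt D$. By Gaussian concentration, it reaches $\eps$ with probability at most $e^{-\eps^2D/2}$.

Suppose the learner makes $Q$ queries. The measurement inside $\cE_w$ does not depend on $w$. Replacing each output sign by a fair coin therefore makes $\hat f$ independent of $w$. It reduces the probability of any event by a factor of at most $2^Q$. Thus $2\eps/3\le2^Qe^{-\eps^2D/2}$, and $Q=\Omega(M^k)=\Omega(n^k)$.
\end{proof}

\subsection{The characterization and the Ising threshold}

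At $\eps=1/40$, the exponent in Theorem~\ref{thm:lower} is at least $\lfloor\chi(\cD_0)\rfloor$. So a family that is closed under products and has unbounded $\chi$ admits no polynomial query bound.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have just shown that (1) implies (2), and (3) clearly implies (1).

Assume (2). Condition (Q1) holds with $\eta=b\,\lambda_{\min}\big(\sum_{\psi\in\Omega}\Gamma(\psi)\big)>0$. By affine independence, every function $u$ on $\Omega$ can be written as $c+v\cdot\alpha$. We can arrange $|v|^2\le C\Var(u)$ under every distribution whose probabilities are all at least $b$, where $C$ depends only on $\Omega$ and $b$.

Every pinning $\cD'$ of a member of $\mathfrak F$ is again a member. Under $\cD'$,
\[
\Var\Big(\sum_ju_j\Big)\le\chi(\cD')\sum_j|v_j|^2\le C\chi(\cD')\sum_j\Var(u_j).
\]
So (C1) holds uniformly over $\mathfrak F$, and Theorem~\ref{thm:main} gives (3).
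\end{proof}

The last proof uses two known facts about ferromagnets.

\begin{fact}[FKG inequality and \cite{DSS23}]\label{fact:dss}
In a ferromagnetic Ising model with arbitrary external fields, $\Cov(s_i,s_j)$ lies between $0$ and its value at zero field.
\end{fact}

\begin{fact}[\cite{ABF87,DT16}]\label{fact:sharp}
On $\mathbb Z^k$, the susceptibility $\chi_\beta=\sum_y\langle s_0s_y\rangle^{\mathrm{free}}_\beta$ is finite if and only if $\beta<\beta_c(k)$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
The Bloch vector of qubit $j$ is $a+s_jc$ for fixed vectors $a$ and $c\ne0$. Hence $\chi(\cD)=|c|^2\|\Cov(s)\|$. By Griffiths' inequality, zero-field correlations increase with the graph, and they converge to their infinite-volume free values.

Let $\beta<\beta_c$. A product reweighting is an external field. By Fact~\ref{fact:dss}, the absolute row sums of $\Cov(s)$ stay at most $\chi_\beta$, which is finite by Fact~\ref{fact:sharp}. This gives (C2). Lemma~\ref{lem:mixture} gives non-classicality, so Theorem~\ref{thm:main} applies.

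Let $\beta\ge\beta_c$. The norm of $\Cov(s)$ is at least its average row sum. On growing boxes, this average tends to $\chi_\beta=\infty$. Disjoint unions of boxes are subgraphs of $\mathbb Z^k$, so Theorem~\ref{thm:lower} rules out every polynomial bound.
\end{proof}

\end{document}
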